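# Over-fitted Spectral Clustering in Degree-corrected Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what spectral clustering does when it is asked for more communities than a degree-corrected stochastic block model has. The surplus eigenvectors of the regularized Laplacian are shown to be jointly Gaussian with an explicit variance profile, and we obtain a formula for the excess number of edges between any two groups built from them. This gives the exact asymptotic size of the over-fitted pseudo likelihood ratio, for which only an upper bound was known. It also shows that one surplus cluster typically makes spectral clustering mix the true communities, however strong the signal, and that the threshold-free ratio estimator of the number of communities can be inconsistent. The average degree may be as small as a constant multiple of $\log n$.

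## 1 Introduction

Many networks consist of communities, that is, groups of nodes with similar connection patterns. The stochastic block model (SBM) and its degree-corrected version (DCSBM; Karrer and Newman, 2011) are the standard models for them, and spectral clustering is the standard way to fit these models. Its behavior is well understood when the number of communities $K_0$ is given (Lei and Rinaldo, 2015; Su et al., 2020).

In practice $K_0$ is often chosen by comparing fits with several values of $K$, through cross-validation (Chen and Lei, 2018) or likelihood (Wang and Bickel, 2017). Some of these fits have $K>K_0$. Ma, Su and Zhang (2021), henceforth MSZ, compare successive fits by a pseudo likelihood ratio (pseudo-LR). Their analysis leaves three questions open:

1. Does spectral clustering still estimate the model consistently when $K>K_0$?
2. How large is the over-fitted pseudo-LR?
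3. Is their threshold-free estimator $\hat K_1$ consistent?

They identify the $(K_0+1)$-th eigenvector as the obstacle. Jin et al. (2023) record sharp bounds in the over-fitted case as an open problem, and design a procedure that avoids that case.

The surplus eigenvectors have no population counterpart and no macroscopic eigengap. Random matrix theory describes such eigenvectors in homogeneous models. He, Huang and Wang (2025) prove normality for Erdős–Rényi graphs of degree at least $n^{\epsilon}$, and Alt et al. (2022) prove delocalization at logarithmic degree. Backhausz and Szegedy (2019) and Dembo and McKenzie (2026) obtain Gaussian limits on regular graphs and configuration models, without identifying the variance. These results do not cover the Laplacian of a DCSBM. Moreover, the law of the eigenvectors alone would not suffice. A fit statistic reuses the edges that produced the clusters, so one needs the joint behavior of the eigenvectors and the graph.

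In this article, we find that joint behavior (Theorem 3.1) and answer the three questions (Theorems 3.2–3.4). For example, in a sparse planted partition model with equal community sizes and average degree $\bar d$, the over-fitted pseudo-LR equals
$$\frac{8+o_p(1)}{\pi^2K_0^2}\,\frac{n^2}{\bar d}.$$

The proof has two parts. The first shows that no mass of a surplus eigenvector escapes to a vanishing fraction of nodes. It uses an induction over scales, as in Cacciapuoti et al. (2015), and typical nodes, as in Alt et al. (2022), but anchors the spectral parameter at a random eigenvalue. The second describes all spread-out near-maximizers of the quadratic form of the noise. It passes from a Gaussian matrix to the graph by comparing maxima, following Chatterjee (2006) and Dembo et al. (2017). For a homogeneous Gaussian matrix, the factor $2/\pi$ lost by taking signs of the top eigenvector goes back to Aizenman et al. (1987).

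Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplemental Materials.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_k$ for a coordinate vector. The $i$-th row of $X$, as a column vector, is $X_i$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ do not depend on $n$, and w.p.a.1 means with probability approaching one.

## 2 Methodology

### 2.1 Degree-corrected SBM

The adjacency matrix $A$ is symmetric with zero diagonal. Its upper entries are independent Bernoulli variables with means
$$P_{ij}=\rho_n\theta_i\theta_jH_{g_ig_j},$$
where $g_i\in[K_0]$ is the community of node $i$. The same formula defines $P_{ii}$. Put $d=n\rho_n$, $\hat d_i=\sum_jA_{ij}$ and $D_\tau=\mathrm{diag}(\hat d_i+\tau)$.

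Let $\hat u_1,\hat u_2,\dots$ be orthonormal eigenvectors of $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$, ordered by decreasing absolute eigenvalue. For fixed $r$, the *surplus eigenvectors* are the columns of
$$X=\sqrt n\,(\hat u_{K_0+1},\dots,\hat u_{K_0+r}).$$
Let $\hat J$ be the diagonal matrix of the signs of their eigenvalues.

### 2.2 Estimation of the memberships and the number of communities

We recall the procedure of MSZ, in which k-means denotes a global minimizer. Let $\hat\nu_{iK}$ be the $i$-th row of $(\hat u_1,\dots,\hat u_K)$, scaled to unit length. Spectral clustering applies k-means with $K$ centers to these rows and returns a partition $\hat Z_K$.

Binary segmentation then applies 2-means to the rows $\hat\nu_{i,K+1}$ within each group. It keeps the one split with the largest *gain*, which is the reduction in the sum of squares divided by the group size. The result is $\hat Z^b_{K+1}$.

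For groups $b,c$ of a partition $Z$, let $O_{bc}=\sum_{i\in b,j\in c}A_{ij}$. For $i\in b$ and $j\in c$, the fitted probability is
$$\hat P_{ij}(Z)=\hat d_i\hat d_jO_{bc}\Big/\sum_{i'\in b,\,j'\in c,\,i'\ne j'}\hat d_{i'}\hat d_{j'}.$$
The pseudo-LR and the ratio estimator are
$$L_n(K)=\frac12\sum_{i\ne j}\left(\frac{\hat P_{ij}(\hat Z^b_{K+1})}{\hat P_{ij}(\hat Z_K)}-1\right)^2,\qquad \hat K_1=\arg\min_{1\le K\le K_{\max}}\frac{L_n(K)}{L_n(K-1)},$$
where $L_n(0)$ is a constant times $n^2$. Under their conditions, MSZ prove $L_n(K_0)=O_p(n/\rho_n)$ and $\mathbb P(\hat K_1\ge K_0)\to1$.

## 3 Theory

### 3.1 Identification of the limit

**Assumption 1.**

1. $H$ is fixed, symmetric and nonsingular, with positive entries. Also $\rho_n\to\rho\ge0$ and $\max P_{ij}\le1-c$, and $\tau\ge0$ is nonrandom with $\tau/d\to\tau_0<\infty$.
2. There is a probability measure $\mu$ with compact support $\mathcal T\subset[K_0]\times(0,\infty)$. Each part $\mathcal T_k$ with first coordinate $k$ has mass $\mu_k>0$. There are types $a_i=(g_i,\theta_i^\circ)\in\mathcal T$ with $\max_i|\theta_i-\theta_i^\circ|\to0$ whose empirical law converges to $\mu$.

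For $a=(k,\theta)$ and $b=(l,\theta')$, define $p(a,b)=\theta\theta'H_{kl}$ and
$$\kappa(a)=\tau_0+\int p(a,b)\mu(db),\quad s(a,b)=\frac{p(a,b)\{1-\rho\, p(a,b)\}}{\kappa(a)\kappa(b)},\quad Sf(a)=\int s(a,b)f(b)\mu(db).$$

**Assumption 2.** There are $\lambda_*>0$ and positive continuous functions $m,q$ on $\mathcal T$ such that
$$1/m+Sm=\lambda_*,\qquad q=m^2Sq,\qquad \int q\,d\mu=1.\tag{3.1}$$

**Assumption 3.** $d\ge C_1\log n$, where $C_1$ is large enough in terms of the model and $r$.

We comment on these conditions. First, Assumption 3 is the degree condition of MSZ. We do not need their conditions on distinct eigenvalues and unique under-fitted partitions.

Second, (3.1) is the quadratic vector equation of Ajanki et al. (2017) at its spectral edge. By Lemma B.1, Assumption 2 holds if, in each community, $\theta$ takes finitely many values or has a density bounded below on its supporting interval. In particular, it holds for every SBM.

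Third, the solution is unique. Indeed, the symmetry of $S$ gives, for every positive $h$,
$$\int q\,(1/h+Sh)\,d\mu=\lambda_*+\int q\,\frac{(h-m)^2}{hm^2}\,d\mu.\tag{3.2}$$
This identifies $\lambda_*$ and $m$, and then $q$ is a Perron eigenfunction.

Let $a\sim\mu$ and $\zeta\sim N(0,I_r)$ be independent, and put $\xi=\sqrt{q(a)}\,\zeta$. For a function $f(a,\xi)$ write $\bar f(a)=\mathbb E[\xi f(a,\xi)\mid a]$, and define
$$\mathcal Q_J(f,h)=\iint\sqrt{\kappa(a)\kappa(b)}\,s(a,b)\left\{\frac{m(a)}{q(a)}+\frac{m(b)}{q(b)}\right\}\bar f(a)^\top J\,\bar h(b)\,\mu(da)\mu(db).$$

**Theorem 3.1.** Suppose Assumptions 1–3 hold.

1. The empirical law of $(a_i,X_i)$ converges weakly, in probability, to the law of $(a,\xi)$.
2. If $f$ and $h$ are bounded and almost surely continuous at $(a,\xi)$, then
$$\frac1{n\sqrt d}\sum_{i\ne j}(A_{ij}-P_{ij})f(a_i,X_i)h(a_j,X_j)=\mathcal Q_{\hat J}(f,h)+o_p(1).$$

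With indicator functions, part 2 measures the selection effect of any rule that groups nodes by their spectral coordinates. For groups fixed in advance, the left side would be $O_p(n^{-1/2})$. Here it has order one, and it depends on a group only through its Gaussian first moment $\bar f$.

### 3.2 Properties of the estimated memberships

For $a=(k,\theta)$, put
$$\sigma(a)^2=\frac{q(a)\kappa(a)}{\theta^2}\int_{\mathcal T_k}\frac{\theta'^2}{\kappa(b)}\mu(db),\qquad \nu=\frac{(e_k,\ \sigma(a)\zeta)}{\sqrt{1+\sigma(a)^2\|\zeta\|^2}}.$$
When $r=1$, community $k$ lies on a half circle with angle $\vartheta=\arctan\{\sigma(a)\zeta\}$. Let $\bar c_k=\mathbb E[\cos\vartheta\mid a\in\mathcal T_k]$.

A threshold $u$ divides community $k$ into the events $\mathcal S_\pm=\{a\in\mathcal T_k,\ \pm(\tan\vartheta-u)>0\}$. Define
$$\mu_\pm=\mathbb P(\mathcal S_\pm),\qquad \Theta_\pm=\mathbb E[\theta;\mathcal S_\pm],\qquad c_\pm=\mathbb E[(\cos\vartheta,\sin\vartheta)\mid\mathcal S_\pm].$$
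The gain of this split is $\mathcal G(k,u)=\mu_+\mu_-\mu_k^{-2}\|c_+-c_-\|^2$. Call the model *tied* if some maximizer $(k,u)$ of $\mu_k\mathcal G(k,u)$ satisfies $\|c_+-(0,1)\|^2=1+\bar c_l^2$ for all $l\ne k$.

**Theorem 3.2.** Suppose Assumptions 1–3 hold.

1. After a rotation of the first $K_0$ coordinates, the empirical law of $(a_i,\hat\nu_{i,K_0+r})$ converges in probability to the law of $(a,\nu)$.
2. Let $K_0\ge2$ and suppose the model is not tied. Then w.p.a.1 some group of $\hat Z_{K_0+1}$ contains at least $cn$ nodes from each of two true communities, and $\|\hat P(\hat Z_{K_0+1})-P\|_F\ge c\|P\|_F$.
3. An SBM with $K_0\ge2$ communities of equal size is never tied.

Thus over-fitted spectral clustering does not merely subdivide the true communities, even in dense networks. All the half circles share their endpoints, and the group that owns an endpoint collects a Gaussian tail from every community.

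### 3.3 Properties of the pseudo-LR and the estimated number of communities

Define
$$\ell(k,u)=\frac{\mathcal Q_1(1_{\mathcal S_+},1_{\mathcal S_+})^2}{2H_{kk}^2}\left(\frac{\mu_+}{\Theta_+^2}+\frac{\mu_-}{\Theta_-^2}\right)^2.$$
Let $\mathcal L$ be the set of values of $\ell$ at the maximizers of $\mathcal G$.

**Theorem 3.3.** Under Assumptions 1–3, $\mathcal L$ is a compact subset of $(0,\infty)$ and
$$\mathrm{dist}\big(\rho_nL_n(K_0)/n,\ \mathcal L\big)\to0\quad\text{in probability}.$$
In an SBM ($\theta\equiv1$), the maximizers are the pairs $(k,0)$ for which $\mu_kq_k$ is largest, and
$$\ell(k,0)=\frac8{\pi^2}\left\{\frac{\mu_km_k(1-\rho H_{kk})}{\kappa_k}\right\}^2.$$

We note three consequences. First, the rate $n/\rho_n$ is exact, and the statistic has a deterministic limit whenever $\mathcal L$ is a single point. In the sparse planted partition model with equal sizes, $m_k/\kappa_k\sim(d/\bar d)^{1/2}$, which gives the formula in the introduction for every $\tau_0$.

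Second, both halves of the split have size of order $n$. MSZ impose this as their Assumption 6.

Third, the split raises the Poisson profile log-likelihood by an amount of order $n$. A criterion that compares these two fits with a penalty of order $o(n)$ therefore prefers the spurious one.

**Theorem 3.4.** Let $\tau=0$, $\rho_n\to0$ and $d/\log n\to\infty$. There exist $K_0$, a finitely supported $\mu$ and a nonempty open set of matrices $H$ such that $\mathbb P(\hat K_1=K_0)\to0$ whenever $K_{\max}\ge K_0+2$.

The example has many communities of very different sizes, so it does not conflict with the good performance of $\hat K_1$ in the simulations of MSZ. It shows that no condition that is generic in $H$ can replace the threshold used in their second estimator.

## 4 Conclusion

We have derived the joint limit of the surplus eigenvectors and the edge counts they induce. It determines the over-fitted pseudo-LR to first order, and it yields inconsistency results for over-fitted spectral clustering and for the ratio estimator. We do not obtain the fluctuations of the pseudo-LR around its limit, and we do not treat a data-dependent $\tau$.

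---

# Supplemental Materials

## A Proofs of results in Section 3

Write $\kappa_i=\kappa(a_i)$, and likewise $m_i$ and $q_i$. Put $\hat\kappa_i=(\hat d_i+\tau)/d$ and
$$M=\sqrt d\,L_\tau,\qquad \bar M=\sqrt d\,D_\tau^{-1/2}PD_\tau^{-1/2},\qquad W_{ij}=\frac{(A_{ij}-P_{ij})1\{i\ne j\}}{\sqrt{d\kappa_i\kappa_j}}.$$
Let $S_{ij}=\mathrm{Var}(W_{ij})\le C/n$. For continuous $f$, we have $\sum_jS_{ij}f(a_j)=Sf(a_i)+o(1)$ uniformly in $i$.

### A.1 A tail bound for the surplus eigenvectors

**Proposition A.1.** There is an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that $\mathbb P(\Omega,\|X_i\|^2>t)\le Ct^{-3}$ for all $i$ and all $t>0$.

*Proof.* Let $K_+$ be the number of positive eigenvalues of $H$, and in this proof let $k=K_++r$. We treat the eigenvalues of ranks $K_++1,\dots,k$ from the top. The same argument applies to $-M$.

We choose constants in this order: a small $\epsilon$, a large truncation level $T$, and then large $t_0$ and $C_1$. The constants in $C$ and $O(\cdot)$ depend on none of these, and $C_\epsilon$ depends only on $\epsilon$.

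**Step 1. A matrix that dominates the resolvent.** For $V\subset[n]$ with $|V^c|\le4\log_2n$, define $M,\bar M,\hat\kappa$ from the subgraph induced on $V$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenvectors of $M$, and let $G(z)=(z-M)^{-1}$. Put
$$\Omega_V=\Big\{\max_{j\in V}|\hat\kappa_j/\kappa_j-1|\le\epsilon,\ \ \|A_V-P_V\|\le C\sqrt d\Big\}.$$
Bernstein's inequality and the norm bound of Lei and Rinaldo (2015, Theorem 5.2) give $\mathbb P(\Omega_V^c)\le n^{-10}$.

On $\Omega_V$ we have $\|M-\bar M\|\le C$. So $K_0$ eigenvalues of $M$ have modulus of order $\sqrt d$, and $K_+$ of these are positive. All the others lie in $[-\Lambda,\Lambda]$ for a constant $\Lambda$.

For a scale $t\ge t_0$, put $\eta=t/n$ and $x=\lambda_k+\eta$. Define
$$R=R(t)=\sum_l\omega_lv_lv_l^\top,\qquad \omega_l=\begin{cases}2/\lambda_l,&l\le K_+,\\ 1/(\epsilon\eta),&K_+<l<k,\\ 1/(x-\lambda_l),&l\ge k.\end{cases}$$
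Let $R^\bullet$ be the part of the sum with $l<k$. Then
$$R(t')\preceq R(t)\preceq (t'/t)R(t')\quad\text{for }t'\ge t.\tag{A.1}$$
For all $i\in[n]$ put $y_i=\sum_{j\in V}S_{ij}R_{jj}$, and let
$$D_V(t)=\min_{i\in[n]}\,(x-y_i-1/m_i).$$
Enlarge $\Lambda$ so that $D_V(t)>0$ when $\eta\ge2\Lambda$. Until Step 5 we assume $\eta\le3\Lambda$, so that $\|R\|\le1/(\epsilon\eta)$ and $\mathrm{tr}R^\bullet\le k/(\epsilon\eta)$.

Let $\mathcal Z=[x,4\Lambda]+\mathrm i\epsilon\eta$, with left endpoint $z_0$. We have $|z-\lambda_l|^{-1}\le\omega_l$ on $\mathcal Z$. For real vectors $u$,
$$u^\top G(z_0)u=u^\top Ru+O(\epsilon\,u^\top Ru+u^\top R^\bullet u).\tag{A.2}$$
For $K_+<l<k$ we have $|\mathrm{Im}\,G_{ii}(\lambda_l+\eta+\mathrm i\epsilon\eta)|\ge\epsilon v_l(i)^2/(2\eta)$. This bounds $R^\bullet_{ii}$, and then (A.2) gives
$$R_{ii}\le C_\epsilon\Big(1+\sup_{\mathcal Z}|G_{ii}|\Big).\tag{A.3}$$

**Step 2. Removing one node.** Fix $i\in V$ and mark the objects of $V'=V\setminus\{i\}$ with primes. Put $w_j=A_{ij}/(d\kappa_i\hat\kappa'_j)^{1/2}$ and $\Delta=\kappa_i\,\mathrm{diag}(w_j^2)$.

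Since $\hat\kappa_j=\hat\kappa_j'(1+\Delta_{jj})$, the minor of $M$ on $V'$ is $(I+\Delta)^{-1/2}M'(I+\Delta)^{-1/2}$. Schur's formula gives
$$1/G_{ii}=z-(\kappa_i/\hat\kappa_i)\,w^\top\tilde Gw,\qquad \tilde G=(z+z\Delta-M')^{-1}.\tag{A.4}$$
Call $i$ *typical* if $\|R'^{1/2}\Delta R'^{1/2}\|\le\epsilon$ and, for both $N=R'$ and $N=R'^\bullet$,
$$\Big|w^\top Nw-\sum_jS_{ij}N_{jj}\Big|\le10\epsilon\Big(1+\sum_jS_{ij}N_{jj}\Big).$$
Let $b_V(t)=n^{-1}\sum_jR_{jj}1\{R_{jj}>T\}$ and $\psi_V(t)=\mathbb E[b_V(t);\Omega_V]$. We claim that
$$\mathbb P(\Omega_{V'},\ i\text{ is not typical})\le t^{-4}+C_\epsilon\psi_{V'}(t).\tag{A.5}$$

Condition on the graph on $V'$, so that the $w_j$ are independent. Row $i$ of $P$ is proportional to the average of the other rows of its community. Hence $\bar w=\mathbb Ew$ equals $\bar M'u$ for some $u$ with $\|u\|\le Cn^{-1/2}$, and
$$\bar w^\top R'\bar w\le Cn^{-1}\max_l(1+\lambda_l'^2)\omega_l'\le C\{n^{-1/2}+(\epsilon t)^{-1}\}\le\epsilon^2.$$
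Write $N^{1/2}(w-\bar w)=\sum_jY_j$ with $Y_j=(w_j-\bar w_j)N^{1/2}e_j$. Note that $\mathrm{Var}(w_j)=S_{ij}\kappa_j/\hat\kappa'_j$.

Consider first the indices with $R'_{jj}>T$. Restricted to them, each of $\|\sum Y_j\|^2$, $\sum S_{ij}N_{jj}$ and $\sum\Delta_{jj}R'_{jj}$ has conditional mean at most $Cb_{V'}(t)$. By Markov's inequality, all are at most $\epsilon^2$, except with probability $C_\epsilon\psi_{V'}(t)$.

For the remaining indices, $\|Y_j\|^2\le CT/d$, $\sum\mathbb E\|Y_j\|^2\le CT$ and $\|\sum\mathbb EY_jY_j^\top\|\le C/(\epsilon t)$. Lemma B.2 shows that $\|\sum Y_j\|^2$ is within $\epsilon$ of its mean, except with probability $t^{-5}$.

Their part of $R'^{1/2}\Delta R'^{1/2}$ has mean of norm at most $C/(\epsilon t)$. Its centered summands have Frobenius norm at most $CT/d$ and total variance at most $CT^2/d$. By (B.1), their sum has norm at most $\epsilon/2$, except with probability $n^{-10}$. This proves (A.5).

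**Step 3. Consequences for a typical node.** Work on $\Omega_V\cap\Omega_{V'}$ with $i$ typical. The eigenvalues of the minor are the min-max values of $u^\top M'u/u^\top(I+\Delta)u$, and $0\preceq\Delta\preceq\epsilon R'^{-1}$. Testing on the spans of $\{v_l'\}_{l\le k}$ and $\{v'_l\}_{l\ge k}$ shows that its $k$-th eigenvalue is $\lambda_k'+O(\epsilon\eta)$. By interlacing, $x\ge x'-C\epsilon\eta$.

Therefore $|z-\lambda'_l|^{-1}\le(1+C\epsilon)\omega_l'$ on $\mathcal Z$, and a Neumann series gives
$$\|R'^{-1/2}G'R'^{-1/2}\|\le1+C\epsilon,\qquad\|R'^{-1/2}(\tilde G-G')R'^{-1/2}\|\le C\epsilon\quad\text{on }\mathcal Z.\tag{A.6}$$

For a bound in the other direction, let $\Pi$ project on $v_1,\dots,v_k$ and let $F=(M-\lambda_k)\Pi\succeq0$. Then $F_{ii}\le\|Me_i\|+\Lambda\le C$. For $u$ in the range of $\Pi$ and $\tilde u=u-u_ie_i$,
$$\tilde u^\top(M-\lambda_k)\tilde u=u^\top Fu-2u_i(Fu)_i-\lambda_ku_i^2\ge-(F_{ii}+\lambda_k)u_i^2\ge-C\Pi_{ii}\|u\|^2.$$
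If $\Pi_{ii}\le\epsilon\eta$, the $k$-th eigenvalue of the minor is thus at least $\lambda_k-C\epsilon\eta$. In that case $|x-x'|\le C\epsilon\eta$, and (A.2) also holds with $\tilde G,R',R'^\bullet$ in place of $G,R,R^\bullet$.

**Step 4. The self-consistent equation.** Work on $\Omega_V\cap\bigcap_i\Omega_{V\setminus\{i\}}$. Call the scale $t$ *good* if $b_V(t)\le\epsilon$ and at most $\epsilon n/T$ nodes are not typical. Let $c_*=1/(2\max m)$. We show:

> If every scale $t(1+\epsilon)^j\le3\Lambda n$, $j\ge0$, is good, then $D_V(t)\ge-c_*$.

First consider any good scale with $D_V\ge-c_*$, and put $h_i=1/(x-y_i)\in[1/(4\Lambda),1/c_*]$. Take $t_0\ge kT/\epsilon^3$. The traces of $\Pi$ and $R^\bullet$ show that all but $4\epsilon n/T$ nodes are typical and satisfy $\Pi_{ii}\le\epsilon\eta$ and $R_{ii}^\bullet\le\epsilon$. Fix such a node.

The resolvent of the minor has diagonal entries $(1+\Delta_{jj})\tilde G_{jj}$, with $\Delta_{jj}\le C/d$. It differs from the corresponding block of $G$ by a rank-one matrix of norm at most $2/(\epsilon\eta)$. Sum the diagonals against $S_{ij}$ and use both versions of (A.2). This gives $y_i'=y_i+O(\epsilon)$.

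By typicality and (A.4), $1/G_{ii}(z_0)=x-y_i+O(\epsilon)$. So $R_{ii}=h_i+O(\epsilon)$. The exceptional nodes contribute at most $4\epsilon+b_V\le5\epsilon$ to $n^{-1}\mathrm{tr}R$. Hence, for all $i\in[n]$,
$$y_i=\sum_jS_{ij}h_j+O(\epsilon),\qquad 1/h_i+\sum_jS_{ij}h_j=x+O(\epsilon).\tag{A.7}$$

Now descend the grid from its top, where $D_V>0$. By (A.1), each step lowers $D_V$ by at most $C\epsilon$ as long as $D_V\ge-c_*$.

At the first scale with $D_V\le0$, we have $h\le m+C\epsilon$, and $1/h_i\le1/m_i$ for some $i$. Equation (A.7) at this $i$ gives $x\le\lambda_*+C\epsilon$. This bound persists, because $x$ decreases along the descent.

At this and each later scale, average (A.7) against $q_i$. As in (3.2),
$$\frac1n\sum_iq_i\frac{(h_i-m_i)^2}{h_im_i^2}=x-\lambda_*+O(\epsilon)\le C\epsilon.$$
Thus $x=\lambda_*+O(\epsilon)$ and $y_i=Sm(a_i)+O(\sqrt\epsilon)$, so $D_V\ge-C\sqrt\epsilon$. For small $\epsilon$, the next scale again has $D_V\ge-c_*$, and the descent continues down to $t$.

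**Step 5. Induction over scales.** Suppose that $i$ is typical in $V$ and $D_{V'}(t)\ge-c_*$. Then $x'-y_i'\ge c_*$, so (A.4) and (A.6) give $|1/G_{ii}|\ge c_*-C\epsilon$ on $\mathcal Z$. By (A.3), $R_{ii}\le C_0$ for a constant $C_0\ge1/\epsilon$ that does not depend on $T$. We prove that
$$\mathbb P(\Omega_V,\ R_{ii}(t)>C_0)\le(t_0/t)^3\quad\text{whenever }|V^c|\le2\log_2t.\tag{A.8}$$

For $t\ge n$ the event is empty. Let $t<n$, assume (A.8) at all scales of at least $2t$, and take $T\ge2C_0$. Let $U$ be obtained from $V$ by removing at most two nodes.

By (A.1), the event $R_{jj}(t')>u$ implies $R_{jj}(t'u/C_0)>C_0$ for $u\ge T$. The induction hypothesis applies to $U$ at this scale when $t'\ge t$. Integrating over $u$ gives
$$\psi_U(t')\le C_\epsilon T^{-2}(t_0/t')^3.$$
Apply (A.5) to $i$ in $V$. Apply Step 4 to $V'$, bounding the probability of each bad scale by (A.5) and Markov's inequality. Summing over the geometric grid, the left side of (A.8) is at most
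$$n^{-8}+C_\epsilon T\,t^{-4}+C_\epsilon T^{-1}(t_0/t)^3.$$
Choosing $T$ and then $t_0$ large closes the induction.

Finally, $R_{ii}(t)\ge nv_l(i)^2/t$ for $K_+<l\le k$. The case $V=[n]$ proves the proposition. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal Q^0_J$ be $\mathcal Q_J$ without the factor $\sqrt{\kappa(a)\kappa(b)}$. Fix a diagonal sign matrix $J$ and bounded Lipschitz functions $f,h$. For $Y\in\mathbb R^{n\times r}$ with $\|Y\|_F^2\le(r+1)n$, write $f(Y)=(f(a_i,Y_i))_i$, and define
$$\mathcal D(Y,W)=n^{-1}\mathrm{tr}(\lambda_*Y^\top Y-JY^\top WY)+\|Y^\top Y/n-I\|,$$
$$\mathcal E(Y,W)=\Big|n^{-1}\sum_if(a_i,Y_i)-\mathbb Ef\Big|+\Big|n^{-1}f(Y)^\top Wh(Y)-\mathcal Q_J^0(f,h)\Big|.$$
It suffices to show that $\mathcal E(X,W)=o_p(1)$ on $\{\hat J=J\}$. This gives part 1. Part 2 then follows by approximating $\sqrt\kappa f$ and $\sqrt\kappa h$ in mean square, since $\|W\|=O_p(1)$.

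Let $\Gamma$ be symmetric with independent $N(0,S_{ij})$ entries. Steps 1 and 2 show that, almost surely, $\mathcal E(Y,\Gamma)\to0$ along every subsequence and every choice of $Y=Y_n$ with $\limsup\mathcal D(Y,\Gamma)\le0$.

**Step 1. Linear functions.** Lemma B.3 with $B=\pm I$ and $\Psi=mI$ gives $\|\Gamma\|\le\lambda_*+o(1)$. So both terms of $\mathcal D$ tend to zero.

Apply the lemma with $B=J+uB_1$ and $\Psi=mI+u\Psi_1$, for small $u$ of both signs and a countable dense family of $(B_1,\Psi_1)$. The terms of order zero in $u$ cancel, by (3.1) and $\mathcal D\to0$. Comparing the terms of order $u$ gives
$$\frac1n\sum_{i,j}\Gamma_{ij}Y_i^\top B_1(a_i,a_j)Y_j=\frac1n\sum_iY_i^\top\Big\{J(S\Psi_1)J-\frac{\Psi_1}{m^2}+2\!\int\! s(\cdot,b)m(b)B_1(\cdot,b)J\,\mu(db)\Big\}(a_i)\,Y_i+o(1).\tag{A.9}$$

Take $B_1=0$, and consider a weak limit of $n^{-1}\sum_iY_iY_i^\top\delta_{a_i}$. Its $(j,l)$ entry has a continuous density $\chi$ satisfying $\chi=J_{jj}J_{ll}\,m^2S\chi$. Thus $\chi/q$ is an eigenfunction, with eigenvalue $\pm1$, of a Markov operator with a positive kernel. By the maximum principle it is constant, and it vanishes if the eigenvalue is $-1$. Since $Y^\top Y/n\to I$, we obtain
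$$n^{-1}\sum_iY_iY_i^\top\delta_{a_i}\to qI\,d\mu.\tag{A.10}$$

Next take $\Psi_1=0$ and $2B_1(a,b)=\alpha(a)\beta(b)^\top+\beta(a)\alpha(b)^\top$, where $\alpha=\bar f/q$ and $\beta=\bar h/q$. Then (A.9) and (A.10) give
$$n^{-1}\sum_{i,j}\Gamma_{ij}\{\alpha(a_i)^\top Y_i\}\{\beta(a_j)^\top Y_j\}\to\mathcal Q^0_J(f,h).\tag{A.11}$$

**Step 2. Nonlinear functions.** Fix $\delta>0$ and let $\gamma>0$ be small. Partition $\mathcal T$ into finitely many continuity sets of positive measure on which $\sqrt s,q,\alpha,\beta,f,h$ vary in the type by at most $\gamma^2$. Let cell $l$ contain $n_l$ nodes. Let $q_l,\alpha_l,\beta_l$ be the averages over it, and let $Y_{(l)}$ be the corresponding block of rows.

Make the variances of $\Gamma$ constant on blocks, and add an independent diagonal with doubled variance. The resulting matrix $\tilde\Gamma$ satisfies $\|\tilde\Gamma-\Gamma\|\le C\gamma^2$ eventually. Its law is invariant under conjugation by $\prod_lSO(n_l)$.

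Let $F$ be the span of the eigenvectors of $\tilde\Gamma$ with $|\lambda|>\lambda_*-\gamma$. Eventually $\|\tilde\Gamma\|\le C$, the diagonal blocks have traces at most $\sqrt n$ in modulus, and $\dim F\le C\gamma n$ by Lemma B.1. This event is invariant under the conjugation.

Each column $y$ of $Y$ has $y^\top(\lambda_*+C\gamma^2\mp\tilde\Gamma)y\le C'\gamma^2n$ for the appropriate sign. So $Y$ is within $C\sqrt{\gamma n}$ of $F^r$. By (A.10), it is also within $o(\sqrt n)$ of the orbit
$$\mathcal O=\{Y:\ Y_{(l)}^\top Y_{(l)}=n_lq_lI\text{ for all }l\}.$$
The points of $\mathcal O$ that are this close to $F^r$ have a $C'\sqrt{\gamma n}$-net in $\mathcal O$ with at most $\exp\{Cn\gamma\log(1/\gamma)\}$ elements.

Fix $\tilde\Gamma$ and a net point $Y$, and let $U=\mathrm{diag}(U_l)$ be Haar distributed. Consider
$$n^{-1}\sum_if(a_i,(UY)_i)\qquad\text{and}\qquad n^{-1}f(UY)^\top U\tilde\Gamma U^\top h(UY).\tag{A.12}$$
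Use the metric $(\sum_ln_l\|U_l-U_l'\|_F^2)^{1/2}$. The map $U\mapsto U^\top f(UY)$ is $C$-Lipschitz, because $f$ is bounded and Lipschitz and $\|Y_{(l)}\|_F^2\le Cn_l$. So both quantities in (A.12) are $Cn^{-1/2}$-Lipschitz.

The group $SO(n_l)$ has log-Sobolev constant $O(1/n_l)$ (Meckes, 2019, Chapter 5). By tensorization, each quantity is within $\delta$ of its mean except with probability $2e^{-c\delta^2n}$, where $c$ does not depend on the partition.

The first mean is $\mathbb Ef+O(\gamma^2)+o(1)$, by the Gaussian representation of a uniform frame. For the second, condition on $UY$ and project the $l$-th block of $f(UY)$ on the columns of $U_lY_{(l)}$. The coefficient is $\alpha_l+O(\gamma^2)+o_p(1)$. The matrix $U_l^\top$ sends the residual to a uniformly rotated vector orthogonal to $Y_{(l)}$. The same holds for $h$. Hence the residuals contribute to the mean only through traces of diagonal blocks, and the second mean is
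$$n^{-1}\sum_{l,l'}(Y_{(l)}\alpha_l)^\top\tilde\Gamma_{(ll')}(Y_{(l')}\beta_{l'})+O(\gamma^2)+o(1).$$
This expression is unchanged when $(Y,\tilde\Gamma)$ is replaced by $(UY,U\tilde\Gamma U^\top)$.

Choose $\gamma\log(1/\gamma)$ small compared with $\delta^2$ and take a union bound over the net. Since $U\tilde\Gamma U^\top$ has the law of $\tilde\Gamma$, Borel–Cantelli and (A.11) give $\limsup\mathcal E\le2\delta+C\sqrt\gamma$. Letting $\delta\to0$ proves the claim.

**Step 3. From $\Gamma$ to $W$.** The quantity $\mathcal E$ is bounded and $\mathcal D\ge-o(1)$. So Steps 1 and 2 imply
$$\lim_{N\to\infty}\limsup_n\ \sup_Y\{\mathcal E(Y,\Gamma)-N\mathcal D(Y,\Gamma)\}\le0\quad\text{a.s.}$$
Given $\delta$, fix $N$ so that the supremum exceeds $\delta$ with probability at most $\delta$ for large $n$.

Now restrict the entries of $Y$ to any fixed finite set. The supremum becomes a maximum of $e^{O(n)}$ affine functions $\ell_j$ of the matrix, each with coefficients $O(1/n)$. It is within $O(1/b)$ of $(bn)^{-1}\log\sum_je^{bn\ell_j}$. For fixed $b$, the first three derivatives of this function in any one entry are $O(1/n)$. The same is true after composing with a smooth cutoff.

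Replace the entries of $\Gamma$ by those of $W$ one at a time. Two moments match, and the third absolute moments are $O(n^{-1}d^{-1/2})$. So Taylor's formula bounds the total change in expectation by $O(d^{-1/2})$. Hence, with probability at least $1-\delta-o(1)$,
$$\mathcal E(Y,W)\le N\mathcal D(Y,W)+3\delta\quad\text{for all such }Y.\tag{A.13}$$

**Step 4. Application to $X$.** Let $v$ be a unit surplus eigenvector of $M$ with eigenvalue $\lambda$. Lemma B.1 gives $|\lambda|\ge\lambda_*-o_p(1)$. On $\Omega$ we have $\|\bar Mv\|\le C$, and the nonzero eigenvalues of $\bar M$ have order $\sqrt d$. Hence $v^\top\bar Mv=O(d^{-1/2})$.

Moreover $M-\bar M=\Xi W\Xi+o(1)$ in norm, where $\Xi=\mathrm{diag}(\kappa_i/\hat\kappa_i)^{1/2}$. We have $n^{-1}\sum_i(\Xi_{ii}-1)^4=o_p(1)$. Proposition A.1 gives $n^{-1}\sum_i\|X_i\|^4=O_p(1)$. So $\|\Xi v-v\|=o_p(1)$ by Cauchy–Schwarz, and therefore $\mathcal D(X,W)\le o_p(1)$ on $\{\hat J=J\}$.

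By the same fourth-moment bound, rounding $X$ to a large and fine enough finite grid changes $\mathcal E-N\mathcal D$ by at most $\delta$, with probability at least $1-\delta$. Now (A.13) gives $\mathcal E(X,W)\le4\delta+o_p(1)$ with probability at least $1-2\delta-o(1)$. ∎

### A.3 Proof of Theorem 3.2

We use the following *continuity of k-means* (Pollard, 1982; Graf and Luschgy, 2000, Section 4). Suppose laws on a compact set converge weakly to a law with at least $K$ support points. Then their optimal centers accumulate only at optimal centers of the limit. The Voronoi cells of the latter have positive mass and null boundaries.

*Part 1.* The range of $\bar M$ has an orthonormal basis $\bar U$ with rows
$$\bar U_i=\theta_i\hat\kappa_i^{-1/2}\Big(\sum_{j:g_j=g_i}\theta_j^2/\hat\kappa_j\Big)^{-1/2}e_{g_i}.$$
By the Davis–Kahan theorem, a rotation of $(\hat u_1,\dots,\hat u_{K_0})$ is within $O_p(d^{-1/2})$ of $\bar U$ in Frobenius norm. Theorem 3.1 now gives part 1. We also obtain the following fact, for each fixed $\epsilon>0$:

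(★) For all but $O_p(n/d)$ nodes, the direction of the first $K_0$ coordinates is within $\epsilon$ of $e_{g_i}$.

*Part 2.* Suppose an optimal partition of $\nu$ into $K_0+1$ cells mixed no two communities. Then it splits exactly one community $k$. By Lemma B.4, it does so at a maximizer of $\mu_k\mathcal G(k,u)$.

The point $e_{K_0+1}$ is a limit of points of $\mathcal S_+$ and of every other community. So it is equidistant from all their centers, which means that the model is tied. Thus every optimal partition mixes two communities, and continuity of k-means gives the first assertion.

Within a group, the rows of $\hat P$ are proportional. Rows of $P$ from different communities make an angle bounded away from zero, since $H$ is nonsingular. This gives the second assertion.

*Part 3.* In an SBM, $\sigma_k^2=\mu_kq_k\le1$. By Lemma B.4, a maximizer has $u=0$, and with equal sizes it has the largest $\sigma_k$. So $c_+=(\bar c_k,\beta)$ with $0<\beta<1$ and $\bar c_k\le\bar c_l$. Hence $\|c_+-(0,1)\|^2<1+\bar c_l^2$. ∎

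### A.4 Proof of Theorem 3.3

The gain $\mathcal G$ is continuous and positive, and it tends to zero as $|u|\to\infty$. For $f=1_{\mathcal S_+}$ we have $\bar f(a)=\sqrt{q(a)}\,\varphi(u/\sigma(a))>0$ on $\mathcal T_k$. So $\mathcal L$ is a compact subset of $(0,\infty)$.

Pass to a subsequence on which Theorems 3.1 and 3.2(1) hold almost surely for the indicators of the communities and of all $\mathcal S_\pm$ with rational $u$. Since $\|W\|\le C$ eventually, they then hold for all $u$.

By (★), $\hat Z_{K_0}$ misclassifies $O(n/d)$ nodes. Use continuity of k-means and Lemma B.4. Along a further subsequence, the selected split differs in $o(n)$ nodes from $\mathcal S_\pm$ for some maximizer $(k,u)$ of $\mathcal G$.

Put $Q=\mathcal Q_1(1_{\mathcal S_+},1_{\mathcal S_+})$. For a group $b$, let $\hat\Theta_b=n^{-1}\sum_{i\in b}\theta_i$ and let $g(b)$ be its community. Let $\varepsilon_b=\pm1$ for the two halves and $\varepsilon_b=0$ otherwise. The indicator of a whole community has $\bar f=0$, so Theorem 3.1 gives
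$$O_{bc}=nd\big\{\hat\Theta_b\hat\Theta_cH_{g(b)g(c)}+d^{-1/2}\hat JQ\,\varepsilon_b\varepsilon_c+o(d^{-1/2})\big\}.$$
The misclassified nodes contribute only $O(1/d)$ inside the braces.

The $Q$ terms cancel in the row sums $O_{b\cdot}$ and in the counts of the unsplit partition. Also $\hat P_{ij}=\hat d_i\hat d_jO_{bc}/(O_{b\cdot}O_{c\cdot})$ up to a factor $1+O(1/n)$. Therefore, for $i\in b$ and $j\in c$,
$$\frac{\hat P_{ij}(\hat Z^b_{K_0+1})}{\hat P_{ij}(\hat Z_{K_0})}-1=\frac1{\sqrt d}\left\{\frac{\hat JQ\,\varepsilon_b\varepsilon_c}{\hat\Theta_b\hat\Theta_cH_{kk}}+o(1)\right\}.$$
Squaring and summing gives $dL_n(K_0)/n^2\to\ell(k,u)$. A second-order expansion of $\frac12\sum O_{bc}\log\{O_{bc}/(O_{b\cdot}O_{c\cdot})\}$ likewise gives the log-likelihood gain $nQ^2(\Theta_+^{-1}+\Theta_-^{-1})^2/(4H_{kk})+o(n)$.

In an SBM, Lemma B.4 gives $u=0$, with a gain that increases in $\sigma_k^2=\mu_kq_k$. Then $\mu_\pm=\Theta_\pm=\mu_k/2$ and $Q=\mu_k^2m_kH_{kk}(1-\rho H_{kk})/(\pi\kappa_k)$, which gives the stated formula. ∎

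### A.5 Proof of Theorem 3.4

We arrange that spectral clustering merges two communities at $K_0+1$ and separates them again at $K_0+2$. The pseudo-LR then drops a second time.

**Step 1. The design.** Let $\theta$ have mean one in each community. For finitely supported $\mu$, the solution of (3.1) is continuous in $H$, by uniqueness and the bounds in the proof of Lemma B.1. When $H$ is the all-ones matrix, $q=1$ and $\sigma(k,\theta)^2=\mu_k/\theta$. We first study the law of $\nu$ with these values. For small $\gamma$, take the following communities.

| Community | Mass | Degree parameters | $\sigma$ |
|---|---|---|---|
| $N_1,N_2$ | $\gamma^2$ each | $\theta=1$ | $\gamma$ |
| $B_1,B_2$ | $0.6\gamma^4$ each | $\theta=1$ | $o(\gamma)$ |
| $U$ | $\gamma^3$ | $\gamma/4$ on a fraction $1-\gamma$, constant on the rest | $2\gamma$ and $o(\gamma)$ |
| $V$ | $\gamma^3$ | $\gamma/9$ on one half, constant on the rest | $3\gamma$ and $o(\gamma)$ |
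| all others | in $[\gamma^3,2\gamma^3]$ | $\theta=1$ | $o(\gamma)$ |

Outside a set of mass $e^{-c/\gamma^2}$, community $k$ lies within $1/100$ of $e_k$. Its points have the form $(e_k,\sigma\zeta)+O(\sigma^2\|\zeta\|^2)$.

**Step 2. The optimal partitions for $r=1,2$.** Let $b_j$ be the largest between-group variance of a partition of a standard normal vector into $j$ groups. Then $b_1=0$ and $b_2=2/\pi$. Also $b_j\le0.405j$, because a group of probability $p$ contributes at most $\varphi(\Phi^{-1}(p))^2/p\le0.405$ (Cox, 1957).

We measure savings relative to placing one center at each community mean. Extra centers save $O(\gamma^4)$ in $N_1,N_2$, and $O(\gamma^5)$ in any other community. A community with no center within $1/8$ of $e_k$ costs at least $\mu_k/100$. So at an optimum, every community other than $B_1,B_2$ has such a center, and it is served by centers within $1/4$ of $e_k$.

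Let $j_1,j_2$ be the numbers of such centers for $N_1,N_2$. Let $j$ be the number of centers that are not within $1/4$ of $e_k$ for any $k\notin\{B_1,B_2\}$. Then $j_1+j_2+j\le r+4$.

In units of $\gamma^4$ and up to $o(1)$, the saving in $N_1,N_2$ is at most $b_{j_1}+b_{j_2}$. Since $(\sqrt2-1/4)^2>1.35$, the pair $B_1,B_2$ costs at least $1.62$ if $j=0$. If $j=1$, it costs $0.6$ when the two share that center optimally, and at least $0.81$ when they do not share it. The best net savings are therefore as follows.

| | $j\ge2$ | $j=1$ | $j=0$ |
|---|---|---|---|
| $r=1$ | $b_2<0.637$ | $2b_2-0.6>0.673$ | $\le0.41$ |
| $r=2$ | $2b_2>1.273$ | $\le1.252$ | $\le0.81$ |

As $b_3<2b_2$, in both cases $N_1$ and $N_2$ are halved. For $r=1$ the pair $B_1\cup B_2$ forms one cell, and for $r=2$ it forms two. Every other community is a cell, up to exponentially small mass.

**Step 3. The selected splits.** For $r=1$, the cell $B_1\cup B_2$ has gain $1/2+o(1)$, and all other gains are $O(\gamma^2)$. So binary segmentation separates $B_1$ from $B_2$.

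For $r=2$, measure gains in units of $\gamma^2$. The gain of $U$ tends to $4b_2>2.54$. The rescaled law of $V$ tends to $\frac12\delta_0+\frac12N(0,9I)$, whose gain is at most
$$\sup_{p\le1/2}\frac{9\varphi(\Phi^{-1}(p))^2/4}{(p/2)(1-p/2)}\le2.43.$$
All other gains are at most $1+o(1)$. So the cell of $U$ is split.

Up to exponentially small errors, the centers of $U$ and $V$ are positive multiples of $e_U$ and $e_V$. Their squared norms are $1-8\gamma^2+o(\gamma^2)$ and $1-9\gamma^2+o(\gamma^2)$. Hence every point in the support of a community other than $U$ is closer to the center of $V$ than to that of $U$, by a uniform margin.

Fix a small $\gamma$. By continuity of k-means and Theorem 3.2(1), these conclusions hold w.p.a.1 for the sample when $H$ is nonsingular and near the all-ones matrix. By (★), the cell that is split at $r=2$ contains only $O_p(n/d)$ nodes from outside $U$.

**Step 4. Comparing the ratios.** Choose two communities $F,F'$ from the last row of the design. Fix a positive semidefinite $H_0$ near the all-ones matrix whose kernel is spanned by $e_F-e_{F'}$. Let $H$ be nonsingular and close to $H_0$. The following hold w.p.a.1, with $c,C$ independent of such $H$.

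* $L_n(K_0-1)\le\delta(H)n^2$, where $\delta(H)\to0$ as $H\to H_0$. Indeed, $H_0$ defines a model with $F,F'$ merged. So $\hat Z_{K_0-1}$ merges just these two communities, the segmentation separates them, and at $H_0$ this leaves the limiting fit unchanged.
* $L_n(K_0)\ge cn^2/d$, by Theorem 3.3.
* $L_n(K_0+1)\ge cn^2$. To see this, let $\alpha_\pm\in\mathbb R^{K_0}$ list the $\theta$-masses of the two halves by community, scaled to unit total degree. The limiting ratios within the split cell are proportional to $\alpha_+^\top H\alpha_+$, $\alpha_+^\top H\alpha_-$ and $\alpha_-^\top H\alpha_-$. These cannot all be close, since $(\alpha_+-\alpha_-)^\top H_0(\alpha_+-\alpha_-)\ge c$.
* $L_n(K_0+2)\le Cn^2/d$. The split cell lies in one community up to $O_p(n/d)$ nodes, all groups have size of order $n$, and $\|A-P\|\le C\sqrt d$. So each ratio is $1+O(d^{-1/2})$.

For $H$ close enough to $H_0$, the ratio at $K_0+2$ is smaller than the ratio at $K_0$. ∎

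## B Technical lemmas

**Lemma B.1.** Under Assumption 1, the empirical spectral laws of $\Gamma$ (almost surely) and of $M$ (in probability) converge to the same symmetric law $\varrho$.

1. Under Assumption 2, $\lambda_*$ is the right endpoint of its support, and $\varrho\{|x|\ge\lambda_*-\gamma\}\le C\gamma$.
2. Assumption 2 holds if $\int_{\mathcal T_k}(\theta-\theta')^{-2}\mu(db)=\infty$ for every $(k,\theta)\in\mathcal T$.

*Proof.* The method of moments for matrices with a variance profile (Shlyakhtenko, 1996; Zhu, 2020) gives convergence for $\Gamma$ and $W$. The even moments of the limit are $\int c_j\,d\mu$, where $c_0=1$ and $c_{j+1}=\sum_{l\le j}c_l\,Sc_{j-l}$. The matrix $M$ differs from $W$ by a matrix of rank $K_0$ plus one of Frobenius norm $o_p(\sqrt n)$, so it has the same limit.

The series $h_z=\sum_jc_jz^{-2j-1}$ is the minimal nonnegative solution of $zh=1+hSh$. To the right of the support, $\int h_z\,d\mu=\int(z-x)^{-1}\varrho(dx)$.

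(1) By minimality, $h_{\lambda_*}\le m$. So the support lies in $[-\lambda_*,\lambda_*]$ and $\int(\lambda_*-x)^{-1}\varrho(dx)\le C$, which gives the mass bound. If the support ended before $\lambda_*$, then $1/h_z+Sh_z=z$ for some $z<\lambda_*$. This contradicts (3.2).

(2) Let $\lambda_*$ be the right endpoint and let $z>\lambda_*$. The function $u=-\partial_zh_z$ satisfies $u=h_z^2(1+Su)$. Since $s\ge c$, we get $\int h_z^2\,d\mu\le1/c$. Also, the Perron root of $h_z^2S$ is at most one.

By monotone convergence, $m=h_{\lambda_*}$ is square integrable. The function $1/m=\lambda_*-Sm$ is Lipschitz in $\theta$, so a zero would contradict the hypothesis. Thus $m$ is positive and continuous, and $h_z\to m$ uniformly.

If the Perron root of $m^2S$ were below one, the implicit function theorem would continue $\int h_z\,d\mu$ analytically through $\lambda_*$. This is impossible at an endpoint of the support. So the root is one, and $q$ is its normalized eigenfunction. ∎

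For independent centered vectors in a Hilbert space with $\|Y_j\|\le b$ and $\sum\mathbb E\|Y_j\|^2\le v$, Pinelis (1994) gives
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|>u\Big)\le2\exp\{-u^2/(2v+2bu/3)\}.\tag{B.1}$$

**Lemma B.2.** Given $B\ge1$ and $\delta\in(0,1)$, there are $t_0$ and $C'$ with the following property. Let $t\ge t_0$ and $d\ge C'\log t$. Let $Y_j$ be independent centered vectors with $\|Y_j\|^2\le B/d$, $\sum\mathbb E\|Y_j\|^2\le B$ and $\|\sum\mathbb EY_jY_j^\top\|\le B/t$. Then $\|\sum Y_j\|^2$ is within $\delta$ of its mean with probability at least $1-t^{-5}$.

*Proof.* Bernstein's inequality controls $\sum\|Y_j\|^2$, with failure probability $2e^{-cd}$. Let $Y'_j$ be independent copies. The decoupling inequality of de la Peña and Montgomery-Smith (1995) gives
$$\mathbb P\Big(\Big|\sum_{j\ne l}\langle Y_j,Y_l\rangle\Big|>\delta/2\Big)\le C\,\mathbb P\Big(\Big|\sum_{j\ne l}\langle Y_j,Y'_l\rangle\Big|>2\delta'\Big),\qquad\delta'=\delta/(4C).$$
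Bernstein's inequality also controls $\sum_j\langle Y_j,Y_j'\rangle$. It remains to bound $\sum_j\langle Y_j,\Sigma'\rangle$, where $\Sigma'=\sum_lY_l'$.

By (B.1), $\|\Sigma'\|^2\le24B\log t$ except with probability $2t^{-6}$. Condition on such a $\Sigma'$. For large $C'$, the summands are bounded by $b=\delta'/6$, and their total variance is at most $v=24B^2(\log t)/t$. By Bennett's inequality, the sum exceeds $\delta'$ in modulus with probability at most $2\{ev/(b\delta')\}^6=o(t^{-5})$. ∎

**Lemma B.3.** Let $B(a,b)=B(b,a)^\top$ and $\Psi(a)\succ0$ be continuous $r\times r$ matrix functions. Almost surely, uniformly in $Y$,
$$\sum_{i,j}\Gamma_{ij}Y_i^\top B(a_i,a_j)Y_j\le\sum_iY_i^\top\Big\{\Psi(a_i)^{-1}+\int s(a_i,b)B(a_i,b)\Psi(b)B(b,a_i)\mu(db)\Big\}Y_i+o(1)\|Y\|_F^2.$$

*Proof.* Let $\mathbf G=A_0+\sum_eg_eA_e$ be a symmetric $p\times p$ matrix with independent standard normal $g_e$. Let $\varsigma^2=\|\sum A_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathbf G$. The spectral bound of Bandeira et al. (2023), combined with the formula of Lehner (1999), states that with probability at least $1-e^{-u^2}$,
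$$\lambda_{\max}(\mathbf G)\le\inf_{\Psi\succ0}\lambda_{\max}\Big(A_0+\Psi^{-1}+\sum_eA_e\Psi A_e\Big)+C\sqrt{v\varsigma}\,(\log p)^{3/4}+Cvu.$$
Take the random part to have blocks $\Gamma_{ij}B(a_i,a_j)$. Take $\Psi$ block diagonal with blocks $\Psi(a_i)$, and set $A_0=-\Psi^{-1}-\sum A_e\Psi A_e$ and $u=\log n$. Since $\varsigma\le C$ and $v\le Cn^{-1/2}$, the claim follows. ∎

**Lemma B.4.**

1. For an atomless law on a half circle, every optimal 2-means split is a threshold in the angle.
2. If $\tan\vartheta=\sigma\zeta$ with $0<\sigma\le1$, the unique optimal threshold is zero, and its gain is $(\mathbb E|\sin\vartheta|)^2$.

*Proof.* (1) An optimal split is made by a line, which cuts the half circle into at most three arcs. Suppose there are three, with positive masses $p_-,p_0,p_+$ and centroids $c_-,c_0,c_+$. The outer arcs then form one group, and optimality gives
$$\frac{p_-p_+}{p_-+p_+}\|c_+-c_-\|^2\le\frac{p_\pm p_0}{p_\pm+p_0}\|c_\pm-c_0\|^2<p_\pm\|c_\pm-c_0\|^2.$$
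Dividing by $p_\pm$ and adding yields $\langle c_--c_0,c_+-c_0\rangle>0$.

But three ordered points of a half circle satisfy $\langle x_--x_0,x_+-x_0\rangle\le0$. Averaging over independent points of the three arcs gives $\langle c_--c_0,c_+-c_0\rangle\le0$, a contradiction.

(2) Consider the threshold $\zeta=u>0$. Put $b=\mathbb P(|\zeta|<u)$, $\beta=\mathbb E|\sin\vartheta|$ and $V=1-\cos\vartheta$. The gain is
$$\frac{\mathbb E[|\sin\vartheta|;|\zeta|>u]^2+\mathrm{Cov}(V,1\{|\zeta|<u\})^2}{1-b^2}.$$
The ratio $|\sin\vartheta|/|\zeta|$ decreases in $|\zeta|$, so the first term of the numerator is at most $\beta^2e^{-u^2}$. Pólya's inequality $b^2\le1-e^{-2u^2/\pi}$ bounds this by $\beta^2(1-b^2)(1-b^2/2)$.

Next, $1-(1+x^2)^{-1/2}\le|x|/3$ for all $x$. So the second term is at most $b^2\,\mathbb E[V;|\zeta|>u]^2\le b^2(1-b)\sigma^2/9$.

Finally, $\beta\ge\sigma\,\mathbb E\{|\zeta|/\sqrt{1+\zeta^2}\}=2\sqrt e\,\{1-\Phi(1)\}\sigma>\sigma/2$. The gain is therefore at most $\beta^2-b^2(\beta^2/2-\sigma^2/9)<\beta^2$. ∎

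## References

Aizenman, M., Lebowitz, J. L., Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112.

Ajanki, O., Erdős, L., Krüger, T. (2017). Universality for general Wigner-type matrices. *Probab. Theory Related Fields* 169.

Alt, J., Ducatez, R., Knowles, A. (2022). The completely delocalized region of the Erdős–Rényi graph. *Electron. Commun. Probab.* 27.

Backhausz, Á., Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.* 47.

Bandeira, A. S., Boedihardjo, M. T., van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Cacciapuoti, C., Maltsev, A., Schlein, B. (2015). Bounds for the Stieltjes transform and the density of states of Wigner matrices. *Probab. Theory Related Fields* 163.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

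Chen, K., Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *J. Amer. Statist. Assoc.* 113.

Cox, D. R. (1957). Note on grouping. *J. Amer. Statist. Assoc.* 52.

de la Peña, V. H., Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23.

Dembo, A., McKenzie, T. (2026). The Gaussian wave for graphs of finite cone type. arXiv:2603.04386.

Dembo, A., Montanari, A., Sen, S. (2017). Extremal cuts of sparse random graphs. *Ann. Probab.* 45.

Graf, S., Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

He, Y., Huang, J., Wang, C. (2025). Extremal eigenvectors of sparse random matrices. arXiv:2501.16444.

Jin, J., Ke, Z. T., Luo, S., Wang, M. (2023). Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.* 118.

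Karrer, B., Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Lei, J., Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Ma, S., Su, L., Zhang, Y. (2021). Determining the number of communities in degree-corrected stochastic block models. *J. Mach. Learn. Res.* 22. arXiv:1809.01028.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Pollard, D. (1982). Quantization and the method of k-means. *IEEE Trans. Inform. Theory* 28.

Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. *Int. Math. Res. Not.* 1996(20).

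Su, L., Wang, W., Zhang, Y. (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Trans. Inform. Theory* 66.

Wang, Y. X. R., Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* 45.

Zhu, Y. (2020). A graphon approach to limiting spectral distributions of Wigner-type matrices. *Random Structures Algorithms* 56.
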